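# Sharp Sample Complexity of Best Arm Identification for Semiparametric Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a semiparametric bandit, an adversary adds a common baseline to linear rewards. Kim (2026) showed that transductive fixed-confidence best arm identification takes $\tilde O(\tau_{\rm lin}+d^2)$ pulls, where $\tau_{\rm lin}$ is the complexity of a shifted linear instance. We replace the logarithmic overhead by a sharp constant. Our main theorem runs any algorithm for a Gaussian model on a semiparametric bandit at the same confidence level. The expected cost is multiplied by $(1+\varepsilon)\sigma^2$ and increased by $O_\varepsilon(d\log^2(2d))$, where $\sigma^2$ is the squared baseline radius plus the noise variance proxy. The noise law may be unknown, asymmetric, and dependent on the arm and the history, and for this class $\sigma^2$ is optimal. In Kim's setting, the optimal cost on each instance and at each $\delta\le1/4$ is therefore within a factor $8+\varepsilon$ of the optimal Gaussian linear cost, up to the additive term. We also determine the leading constant on hard instances and give a high-probability bound with no dimension term.

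## 1 Introduction

Fixed-confidence *Best Arm Identification* (BAI) asks for the best action, with error probability at most $\delta$, from as few observations as possible. For linear rewards with Gaussian noise, the theory is precise (Fiez et al., 2019; Degenne et al., 2020; Katz-Samuels et al., 2020). Its algorithms rely on rewards whose law is fixed over time.

In clinical trials and online experiments, the general level of the response often moves while the differences between treatments persist. The **semiparametric reward model** (Greenewald et al., 2017; Krishnamurthy et al., 2018) describes this by

$$r_t=x_{a_t}^\top\theta+\nu_t+\eta_t .$$

Here $a_t$ is the chosen arm, $\eta_t$ is noise, and the baseline $\nu_t$ is set by an adversary who has seen the past.

**Transductive Fixed-Confidence BAI.** The learner pulls arms from $\mathcal X=\{x_1,\dots,x_K\}\subset\mathbb R^d$. It seeks the maximizer $z^\star$ of $z^\top\theta$ in a target set $\mathcal Z$ of size $H\ge2$. Kim (2026) compared this problem with the linear bandit on $\mathcal X-x_1$, obtaining a lower bound of order $\tau_{\rm lin}\log(1/\delta)$ and an upper bound $\tilde O(\tau_{\rm lin}+d^2)$.

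### 1.1 Research Questions

The distance between these bounds raises two questions.

- **Q1.** Are the logarithmic factors and the $d^2$ term a real cost of the baseline?
- **Q2.** What is the exact leading constant, and which design attains it?

Even unstructured Gaussian bandits have unavoidable logarithmic terms at moderate confidence (Aronow et al., 2026; Yao et al., 2026). We therefore answer Q1 by comparison with the *optimal Gaussian cost*, whatever its value. This requires (C1) turning rewards of unknown, changing law into Gaussian observations with almost no loss, and (C2) supplying those observations to a fully adaptive algorithm.

### 1.2 Result Overview and Contribution

Let $\Delta_{\min}$ be the smallest gap and $L=\lceil\log_2(4/\Delta_{\min})\rceil$. The quantity $\tau_{\rm cov}\in[\tau_{\rm lin},4\tau_{\rm lin}]$ is defined in Section 2. In Kim's setting, $\sigma^2=2$.

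- **Reduction (Theorem 1).** A Gaussian algorithm of cost $N$ yields a semiparametric algorithm with the same $\delta$ and
$$\mathbb E\tau\le(1+\varepsilon)\sigma^2\,\mathbb E N+C_\varepsilon d\log^2(2d).$$
- **Explicit guarantee (Theorem 2).** One algorithm has leading term $(2+\varepsilon)\sigma^2\tau_{\rm cov}\log(1/\delta)$ in expectation. With probability $1-\delta$, it also stops within $C_\varepsilon\sigma^2\tau_{\rm lin}L\log(HL/\delta)$ pulls.
- **Lower bound (Proposition 1).** The constant $2\sigma^2$ is optimal when $\tau_{\rm cov}$ is large compared with $d$.

**Comparison with Prior Work.** With its logarithms written out, the proof of Theorem 1 in Kim (2026) gives a high-probability bound of order

$$\tau_{\rm lin}L\log\frac{\tau_{\rm lin}HL}{\delta}+d\sqrt{\tau_{\rm lin}}\,L\log\frac{dHL}{\delta}.$$

Our high-probability bound deletes the second term. Our bound in expectation also removes the factor $L$ from $\log(1/\delta)$. Both hold under weaker assumptions.

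Zierahn et al. (2026) treat unstructured arms. Their upper bound is asymptotic as $\delta\to0$ and matches their lower bound up to constants. Our results are non-asymptotic, cover transductive linear problems, and have matching constants on hard instances. Appendix A credits the techniques we use.

### 1.3 Notations

Let $\Delta^{(K)}$ be the simplex on $[K]$. For $A\succeq0$, put $\|v\|^2_{A^{-1}}=v^\top A^+v$ if $v$ is in the range of $A$, and $+\infty$ otherwise. For measures, $Q\le CP$ means $Q(E)\le CP(E)$ for every event $E$. For functions, $\psi^+$ and $\psi^-$ are the positive and negative parts. Subscripts show what a constant depends on, and $O(\cdot)$ hides absolute constants.

## 2 Setup and Preliminaries

### 2.1 Our Setup: Semiparametric Bandits

An *environment* specifies $\nu_t$ as a function of the history $\mathcal H_{t-1}$ of actions and rewards. It also specifies the law of $\eta_t$ given $(\mathcal H_{t-1},a_t)$. It does not see the learner's private randomness.

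**Assumption 1 (Admissibility).** For some unknown number $\nu_0$, and all $i$, $t$ and $\lambda\in\mathbb R$,

$$\mu_i:=x_i^\top\theta+\nu_0\in[-1,1],\qquad|\nu_t-\nu_0|\le R,\qquad\mathbb E[e^{\lambda\eta_t}\mid\mathcal H_{t-1},a_t]\le e^{\lambda^2\alpha^2/2}.$$

Here $R,\alpha>0$, and the learner knows $\sigma^2:=R^2+\alpha^2\ge1$.

*Kim's setting* is the special case with $\nu_0=0$, $R=\alpha=1$, independent noise, and all features and $\theta$ in the unit ball.

### 2.2 Fixed-confidence BAI

We consider only parameters with a unique best target, and write $\Delta_z=(z^\star-z)^\top\theta$. An algorithm is *$\delta$-correct on $\Theta$* if, for each $\theta\in\Theta$ and each admissible environment, it stops almost surely and errs with probability at most $\delta$. When $\Theta$ is omitted, it contains all such parameters. The number of pulls is $\tau$. Throughout, $\delta\le1/4$.

### 2.3 Policy Design and the Gaussian Benchmark

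For $p\in\Delta^{(K)}$, let $\bar x_p=\sum_ip_ix_i$ and $\Sigma_p=\sum_ip_i(x_i-\bar x_p)(x_i-\bar x_p)^\top$. Define

$$\tau_{\rm cov}=\min_p\max_{z\ne z^\star}\frac{\|z^\star-z\|^2_{\Sigma_p^{-1}}}{\Delta_z^2}.$$

Kim's benchmark $\tau_{\rm lin}$ is the same expression with $\Sigma_p$ replaced by $\Sigma_{-1,p}=\sum_ip_i(x_i-x_1)(x_i-x_1)^\top$. We assume that all target differences lie in $V=\operatorname{span}(\mathcal X-x_1)$, since otherwise both quantities are infinite.

The matrix $\Sigma_p$ is the least of the matrices $\sum_ip_i(x_i-a)(x_i-a)^\top$ over $a\in\mathbb R^d$. It is therefore concave in $p$, so computing $\tau_{\rm cov}$ is a convex problem. This also gives $\Sigma_p\preceq\Sigma_{-1,p}\preceq4\Sigma_{(p+e_1)/2}$, and hence

$$\tau_{\rm lin}\le\tau_{\rm cov}\le4\tau_{\rm lin}.\tag{1}$$

Since $\theta^\top\Sigma_p\theta\le1$, Cauchy–Schwarz gives $\tau_{\rm cov}\ge1$.

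**Definition 1 (Gaussian design model).** An algorithm makes adaptive *requests* $(p,m)$ with $p\in\Delta^{(K)}$ and real $m>0$. Each request is answered by a fresh draw from $\mathcal N(m\Sigma_p\theta,\,m\Sigma_p)$. The cost $N$ is the sum of the amounts $m$. Correctness is defined as above, with finitely many requests.

An answer is what one learns from a batch of unit-variance Gaussian rewards with its own unknown intercept.

## 3 Lower Bounds

**Proposition 1 (Sharp lower bound).** For every $\varepsilon\in(0,1)$ there is $C=C_{\varepsilon,R,\alpha}$ with the following property. Suppose that $\tau_{\rm cov}\ge Cd$ and that $\max_i|x_i^\top\theta+\nu_0|\le1/2$ for some $\nu_0$. Then for every $\delta$-correct algorithm, some admissible environment with parameter $\theta$ has

$$\mathbb E\tau\ge(2-\varepsilon)\,\sigma^2\,\tau_{\rm cov}\log\frac1{2.4\delta}.$$

**Discussion.** The baseline costs as much as additional noise of variance $R^2$. The alternative environment in the proof has noise laws that vary slightly between arms. If correctness is required only for independent noise, the same proof with a constant baseline and shifted Gaussians gives $\alpha^2$ in place of $\sigma^2$. We do not claim a sharp constant for that smaller class.

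## 4 Algorithm

**Roadmap.** We first convert a block of randomized pulls into a Gaussian vector. We then store these vectors in a reservoir, from which adaptive requests are answered. Fix an integer $k\ge10$ and put $\gamma=1/k$. Each step loses a factor $1+O(\gamma)$.

### 4.1 Gaussian Observations from a Randomized Block

A block uses a tuple $I=(i_1,\dots,i_k)\in[K]^k$, whose positions we call *slots*. Let $X_I$ have rows $x_{i_j}^\top$, and let $\Pi$ be the orthogonal projection of $\mathbb R^k$ onto $\mathbf 1^\perp$. Write $\phi$ for the density of $\mathcal N(0,1+6\gamma)$ and $\partial$ for differentiation.

> **Algorithm 1: `Block`$(I,n)$.** All rewards are divided by $\sigma$.
>
> 1. Draw a Poisson process $0=T_0<T_1<\cdots$ of rate $kn$. Set $m_1=0\in\mathbb R^k$.
> 2. For each $t\ge1$ with $T_t\le1$, draw a uniform slot $J_t$, pull its arm, and put $u_t=(r_t-m_{t,J_t})/\sqrt n$. Obtain $m_{t+1}$ by adding $\gamma\sqrt n\,u_t$ to coordinate $J_t$ of $m_t$ and clipping it to $[-1,1]$.
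> 3. Let $m(s)=m_t$ on $(T_{t-1},T_t]$ and $\bar m=\int_0^1m(s)\,ds$. For each slot $j$, form
> $$\psi_j=\prod_{t:\,T_t\le1,\ J_t=j}(1-u_t\partial)\,\phi .$$
> Draw the variables $G^0_j-\sqrt n\,\bar m_j$ independently, with densities proportional to $\psi_j^+$.
> 4. Put $G=\Pi(G^0+\sqrt\gamma Z)$ with $Z\sim\mathcal N(0,I_k)$.
> 5. Let $q_j$ be the number of pulls in slot $j$. Let $U$ be $n^{-1/2}\Pi$ applied to the vector of slotwise reward sums, and let $W=c_0n^{1/4}$. Return $G$ if $\max_j|q_j-n|\le W\sqrt n$ and $\|G-U\|_2\le W$. Otherwise restart.

Averaged over the data, the signed kernel in step 3 is exactly Gaussian in the directions orthogonal to $\mathbf 1$. This identity uses only the conditional means of the rewards. Step 5 controls the far tails, which makes the error multiplicative and lets the block size be independent of $\delta$.

**Proposition 2 (Performance of `Block`).** There are $c_0,c,n_0>0$, depending only on $k$, such that the following holds for $n\ge n_0$. In every admissible environment, conditionally on any past, the law of the output is at most

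$$(1+e^{-c\sqrt n})\;\mathcal N\big(\sqrt n\,\Pi X_I\theta/\sigma,\ (1+7\gamma)\Pi\big).$$

The conditional expected number of pulls is at most $(1+e^{-c\sqrt n})kn$.

### 4.2 Algorithm for Fixed-Confidence Transductive BAI

Call a block *ideal* if its output has exactly the Gaussian law above. Define

$$A_I=\frac{X_I^\top\Pi X_I}{(1+7\gamma)\sigma^2},\qquad g=\frac{\sqrt n\,X_I^\top G}{(1+7\gamma)\sigma}.$$

For an ideal block, $g\sim\mathcal N(nA_I\theta,nA_I)$. Unbiasedness of the sample covariance gives

$$m\Sigma_p=\sum_{I\in[K]^k}w_IA_I,\qquad w_I=\frac{(1+7\gamma)\sigma^2m}{k-1}\prod_{j=1}^kp_{i_j}.\tag{2}$$

These matrices act on $V$. We work in $V$ and take $d=\dim V$, which can only improve our bounds.

The $\ell$-th block has size $n_\ell=C_0\log^2\max\{\ell,2d\}$. We choose $C_0$, depending only on $k$, so that

$$n_1\ge n_0\qquad\text{and}\qquad\sum_{\ell\ge1}e^{-c\sqrt{n_\ell}}\le\gamma.\tag{3}$$

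The *reservoir* is a pair $(S,b)$, initially zero. To *buy* $I$ means to run `Block`$(I,n)$ with the next size $n$, and to add $(nA_I,g)$ to $(S,b)$.

> **Algorithm 2: `Sim`$(\mathsf A)$,** for an algorithm $\mathsf A$ in the Gaussian design model.
>
> 1. Buy $2d$ tuples, with repetition allowed, that maximize $\det\sum_{\ell\le2d}A_{I_\ell}$.
> 2. When $\mathsf A$ requests $(p,m)$, use (2) to split $m\Sigma_p$ into finitely many pieces $D=wA_I$ with $w\le n_1$. For each piece:
>    - *Refill.* While some tuple $I'$ has $n\operatorname{tr}(S^{-1}A_{I'})>\gamma$, where $n$ is the next block size, buy $I'$.
>    - *Withdraw.* Draw $y_D\sim\mathcal N(DS^{-1}b,\ D-DS^{-1}D)$, and replace $(S,b)$ by $(S-D,\,b-y_D)$.
>
>    Give $\mathsf A$ the answer $\sum_Dy_D$.
> 3. Stop when $\mathsf A$ stops, and return its recommendation.

After a refill, $D\preceq\gamma S$. So each withdrawal is well defined and leaves $S$ positive definite.

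**Proposition 3 (Performance of the reservoir).** With ideal blocks, the answers given to $\mathsf A$ have exactly the law in Definition 1. On every sample path, the blocks bought satisfy

$$k\sum_\ell n_\ell\le(1+O(\gamma))\,\sigma^2N+C_\gamma d\log^2(2d).$$

**Computation.** The construction is meant to determine sample complexity. It enumerates tuples, and we have not optimized its running time or $C_\gamma$.

## 5 Upper Bounds and Optimality

**Theorem 1 (Reduction with optimal overhead).** For every $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ with the following property. Let $\mathsf A$ be $\delta$-correct on a set $\Theta$ in the Gaussian design model. Then there is a semiparametric algorithm that is $\delta$-correct on $\Theta$ and satisfies

$$\mathbb E\tau\le(1+\varepsilon)\,\sigma^2\,\mathbb E_\theta N+C_\varepsilon\,d\log^2(2d)$$

for every $\theta\in\Theta$ and every admissible environment.

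To answer Q1, define two instance-wise optimal costs. Let $\mathcal C_{\rm sp}(\theta,\delta)$ be the infimum, over algorithms that are $\delta$-correct on $\Theta$, of the supremum of $\mathbb E\tau$ over environments with parameter $\theta$. Let $\mathcal C_{\rm lin}(\theta,\delta)$ be the corresponding infimum for the linear bandit on $\mathcal X-x_1$ with $\mathcal N(0,1)$ noise.

**Corollary 1 (Equivalence with linear bandits).** In Kim's setting, for all $\theta\in\Theta$ and $\delta\le1/4$,

$$\mathcal C_{\rm lin}(\theta,\delta)\le\mathcal C_{\rm sp}(\theta,\delta)\le(8+\varepsilon)\,\mathcal C_{\rm lin}(\theta,\delta)+C_\varepsilon d\log^2(2d).$$

**Discussion.** Both inequalities come from conversions of algorithms that do not use $\theta$. They therefore also hold for costs averaged over a prior or maximized over a family of instances. The additive term does not depend on $\delta$, $K$, $H$, or the gaps. Any bound on the expected cost of Gaussian linear BAI thus transfers without an extra multiplicative logarithm.

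Applying Theorem 1 to a concrete algorithm answers Q2.

**Theorem 2 (Explicit sample complexity).** For every $\varepsilon\in(0,1)$ there is a $\delta$-correct algorithm with both of the following guarantees, in every admissible environment with $\max_z\Delta_z\le2$.

(i) In expectation,
$$\mathbb E\tau\le(2+\varepsilon)\sigma^2\tau_{\rm cov}\log\frac1\delta+C_\varepsilon\Big(\sigma^2\tau_{\rm cov}L\log(HL)+d\log^2(2d)\Big).$$

(ii) With probability at least $1-\delta$, it returns $z^\star$ and
$$\tau\le C_\varepsilon\,\sigma^2\,\tau_{\rm lin}\,L\log(HL/\delta).$$

The condition on the gaps always holds in Kim's setting. Combining part (i) with Proposition 1 gives the exact constant.

**Corollary 2 (Leading constant).** Fix $R$ and $\alpha$, and let $\Theta$ be unrestricted. Consider any sequence of problems with $\max_i|\mu_i|\le1/2$ and $\max_z\Delta_z\le2$, along which

$$\frac{\tau_{\rm cov}}{d\log^2(2d)}\to\infty\qquad\text{and}\qquad\frac{\log(1/\delta)}{L\log(HL)}\to\infty .$$

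Then, under Assumption 1,

$$\mathcal C_{\rm sp}(\theta,\delta)=(2+o(1))(R^2+\alpha^2)\,\tau_{\rm cov}\log(1/\delta).$$

In particular, the factor $\sigma^2$ in Theorem 1 cannot be lowered. A smaller factor, applied to the Gaussian algorithm of Appendix F, would contradict Proposition 1.

## 6 Conclusion

Up to an additive term nearly linear in $d$, an adaptive baseline and unknown sub-Gaussian noise cost no more than Gaussian noise of variance $(1+\varepsilon)(R^2+\alpha^2)$ with an unknown intercept in each batch. The proof of Theorem 1 uses only that the correct answer is unique, so it also applies to top-$m$ identification. We leave open the smallest additive term in that theorem.

## References

- Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
- Aronow, P. M., Kallus, N., and Lopatto, P. (2026). A positive resolution of the gap-entropy conjecture. arXiv:2609.10529.
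- Beskos, A., Papaspiliopoulos, O., Roberts, G. O., and Fearnhead, P. (2006). Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. *JRSS B*.
- Bhaskara, A., Mahabadi, S., and Vakilian, A. (2023). Tight bounds for volumetric spanners and applications. *NeurIPS*.
- Camilleri, R., Katz-Samuels, J., and Jamieson, K. (2021). High-dimensional experimental design and kernel bandits. arXiv:2105.05806.
- Cesa-Bianchi, N., Long, P. M., and Warmuth, M. K. (1996). Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. *IEEE Trans. Neural Networks*.
- Chen, L. and Li, J. (2015). On the optimal sample complexity for best arm identification. arXiv:1511.03774.
- Degenne, R., Ménard, P., Shang, X., and Valko, M. (2020). Gamification of pure exploration for linear bandits. *ICML*.
- Fiez, T., Jain, L., Jamieson, K., and Ratliff, L. (2019). Sequential experimental design for transductive linear bandits. *NeurIPS*.
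- Greenewald, K., Tewari, A., Murphy, S., and Klasnja, P. (2017). Action centered contextual bandits. *NeurIPS*.
- Karnin, Z. (2016). Verification based solution for structured MAB problems. *NeurIPS*.
- Katz-Samuels, J., Jain, L., Karnin, Z., and Jamieson, K. (2020). An empirical process approach to the union bound. *NeurIPS*.
- Kaufmann, E., Cappé, O., and Garivier, A. (2016). On the complexity of best-arm identification in multi-armed bandit models. *JMLR*.
- Kiefer, J. and Wolfowitz, J. (1960). The equivalence of two extremum problems. *Canad. J. Math.*
- Kim, S.-J. (2026). Nearly optimal best arm identification for semiparametric bandits. *AISTATS*; arXiv:2604.03969.
- Kim, S.-J., Kim, G.-S., and Oh, M. (2025). Experimental design for semiparametric bandits. *COLT*.
- Krishnamurthy, A., Wu, Z. S., and Syrgkanis, V. (2018). Semiparametric contextual bandits. *ICML*.
- Lou, M., Bresler, G., and Pananjady, A. (2024). Computationally efficient reductions between some statistical models. arXiv:2402.07717.
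- Neufeld, A., Dharamshi, A., Gao, L. L., and Witten, D. (2024). Data thinning for convolution-closed distributions. *JMLR*.
- Yao, J., Zhao, J., and Zhou, X. (2026). Gap entropy and almost instance-wise optimal best-arm identification. arXiv:2609.13703.
- Zierahn, L., Koolen, W. M., Agrawal, S., Katsimerou, C., and van der Hoeven, D. (2026). Best arm identification for bandits with shifting means. arXiv:2610.10488.

# Supplementary Materials

## A Additional Discussion of Related Work

**Semiparametric Bandits.** Covariance designs and the comparison behind (1) come from Kim et al. (2025) and Kim (2026). The first inequality of Corollary 1 is Kim's embedding argument. Zierahn et al. (2026) use random baselines to prove a lower bound with effective variance near $\alpha^2+R^2/\pi^2$. We also randomize the baseline, and reach $\alpha^2+R^2$ by perturbing the noise laws. Lemma 3 is related to their test supermartingales, which are controlled at the two extreme baselines.

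**Reductions Between Statistical Models.** Lou et al. (2024) construct reductions from signed kernels and their positive parts, for a known source family. Our kernel is built from the observed residuals and needs no knowledge of their law. Its Fourier transform is a version of the Poisson estimator (Beskos et al., 2006). The analysis of the centers $m_t$ follows Cesa-Bianchi et al. (1996).

**Linear-Bandit BAI and Experimental Design.** Our withdrawal step is Gaussian data thinning (Neufeld et al., 2024). The log-determinant potential is standard (Abbasi-Yadkori et al., 2011), and the initial design uses an exchange argument as in Bhaskara et al. (2023).

Appendix F combines known tools: elimination (Fiez et al., 2019), verification (Karnin, 2016), parallel copies (Chen and Li, 2015), and robust inverse-propensity estimation (Camilleri et al., 2021). In particular, Theorem 2(ii) is a direct adaptation of the last of these. The main new steps are Propositions 2 and 3.

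## B Proof of Proposition 1

Fix a small $\gamma>0$. Put $R'=(1-\gamma)R$ and $\alpha'=(1-\gamma)\alpha$. Constants $C$ in this section depend on $\gamma,R,\alpha$.

**Step 1: a family of reward laws.** Let $f_\pm$ be the density of $\mathcal N(\pm R',\alpha'^2)$, and let $f=(f_++f_-)/2$. Let $h$ be the identity function clipped to $[-M,M]$ and rescaled so that $\int rh(r)f(r)\,dr=1$. For large $M$,

$$\int h^2f\le(1-\gamma)^{-3}\sigma^{-2}.$$

Define the bounded functions

$$h_\pm=h\pm\frac{g}{f_\pm},\qquad g=-\frac12\Big(\int hf_+\Big)\mathbf 1_{[-1,1]}.$$

Since $h$ is odd and $g$ is even,

$$\int h_\pm f_\pm=0,\qquad\int rh_\pm f_\pm=1,\qquad\frac{h_+f_++h_-f_-}2=hf.$$

So for small $|\zeta|$, the function $f_\pm(1+\zeta h_\pm)$ is a density with mean $\pm R'+\zeta$.

Its moment generating function about its mean is $e^{\lambda^2\alpha'^2/2-\lambda\zeta}(1+\zeta\chi(\lambda))$, where $\chi(\lambda)$ is the mean of $h_\pm$ under $\mathcal N(\pm R'+\lambda\alpha'^2,\alpha'^2)$. The function $\chi$ is smooth and bounded, with $\chi(0)=0$ and $\chi'(0)=1$. Hence $|\chi(\lambda)-\lambda|\le C\lambda^2$ for all $\lambda$, and the generating function is at most $\exp(\lambda^2(\alpha'^2/2+C|\zeta|))$.

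There is thus $\zeta_0\in(0,1/2]$ such that, for $|\zeta|\le\zeta_0$, both centered laws are $\alpha$-sub-Gaussian and, by Taylor expansion,

$$\mathrm{KL}\big(f\,\|\,f(1+\zeta h)\big)\le(1+O(\gamma))\frac{\zeta^2}{2\sigma^2}.\tag{4}$$

**Step 2: the reference environment.** Take $\nu_t=\nu_0+s_tR'$ with independent fair signs $s_t$, and noise $\mathcal N(0,\alpha'^2)$. This is a mixture of admissible environments. Under the mixture, rewards of arm $i$ are independent with density $f(\cdot-\mu_i)$. We may assume $\mathbb E\tau<\infty$. Write the expected number of pulls of arm $i$ as $p_i\mathbb E\tau$.

**Step 3: the alternative.** The Kiefer–Wolfowitz (1960) theorem gives a design $p^G$ such that $\max_i\zeta_i^2\le(d+1)\sum_ip_i^G\zeta_i^2$ whenever $\zeta_i$ is an affine function of $x_i$. Put $p'=(1-\gamma)p+\gamma p^G$. Then $\Sigma_{p'}$ has range $V$.

Choose $z\ne z^\star$ such that $v=z^\star-z$ satisfies $\|v\|^2_{\Sigma_{p'}^{-1}}\ge\tau_{\rm cov}\Delta_z^2$, and set

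$$\xi=-(1+\gamma)\Delta_z\,\frac{\Sigma_{p'}^+v}{\|v\|^2_{\Sigma_{p'}^{-1}}}.$$

Then $v^\top(\theta+\xi)<0$. After an arbitrarily small perturbation, $\theta+\xi$ has a unique best target different from $z^\star$, and $\xi^\top\Sigma_{p'}\xi\le(1+\gamma)^3/\tau_{\rm cov}$. For $\zeta_i=(x_i-\bar x_{p'})^\top\xi$, it follows that

$$\sum_ip_i\zeta_i^2\le\frac{1+O(\gamma)}{\tau_{\rm cov}},\qquad\max_i\zeta_i^2\le\frac{8(d+1)}{\gamma\tau_{\rm cov}}\le\zeta_0^2.\tag{5}$$

The last inequality uses $\tau_{\rm cov}\ge Cd$.

Given the sign $s_t$ and the arm $i$, let $r_t-\mu_i$ have density $f_{s_t}(1+\zeta_ih_{s_t})$. For each sign sequence, Step 1 shows that this environment is admissible, with parameter $\theta+\xi$ and offset $\nu_0-\bar x_{p'}^\top\xi$. With random signs, $r_t-\mu_i$ has density $f(1+\zeta_ih)$.

**Step 4: change of measure.** The algorithm returns $z^\star$ with probability at least $1-\delta$ under the first mixture, and at most $\delta$ under the second. For two such i.i.d. bandits, Kaufmann et al. (2016, Lemma 1) give

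$$\sum_ip_i\,\mathbb E\tau\cdot\mathrm{KL}\big(f\,\|\,f(1+\zeta_ih)\big)\ge\mathrm{kl}(1-\delta,\delta)\ge\log\frac1{2.4\delta}.$$

Apply (4) and (5), and take $\gamma$ small. Some fixed sign sequence has expected cost at least the average. ∎

## C Proof of Proposition 2

Constants $c,C$ depend only on $k$, and $n$ is large in terms of $k$. We condition on the past and, until the last paragraph, study one pass through steps 1–5.

After rescaling and absorbing $\nu_0$, we may write

$$r_t=\mu_{J_t}+\nu_t+\eta_t,\qquad\mu\in[-1,1]^k,\qquad|\nu_t|\le R,\qquad R^2+\alpha^2=1.$$

The target mean is $h=\sqrt n\,\Pi\mu$. Put $v=1+6\gamma\le2$. We imagine that the pulls continue forever, so that the sequence $(J_t,r_t)$ is independent of the clock $(T_t)$.

### C.1 The Kernel Is Almost Positive

**Lemma 1.** Suppose $\sum_tu_t^2\le v-\gamma$ and $\max_t|u_t|\le\beta$. Then $\psi=\prod_t(1-u_t\partial)\phi$ satisfies

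$$\int\psi=1,\qquad\|\psi\|_1+\|\psi'\|_1\le C,\qquad\|\psi^-\|_1\le Ce^{-c/\beta^2}.$$

*Proof.* Integration by parts gives

$$F(z):=\int e^{zy}\psi(y)\,dy=e^{vz^2/2}\prod_t(1+u_tz).$$

In particular $\int\psi=1$ for any residuals, so step 3 is always defined. For any real $\lambda$, Fourier inversion gives

$$\psi(y)=\frac1{2\pi}\int F(\lambda+\mathrm i\omega)\,e^{-(\lambda+\mathrm i\omega)y}\,d\omega.\tag{6}$$

Let $a=\sum_tu_t$. For $z=\lambda+\mathrm i\omega$ we have $|1+uz|^2\le\exp(2u\lambda+u^2|z|^2)$. Hence

$$|F(z)|\le\exp(a\lambda+v\lambda^2-\gamma\omega^2/2).$$

Take $\lambda=(y-a)/(2v)$ in (6) and in the corresponding formula for $\psi'$, which has an extra factor $-z$. This yields

$$|\psi(y)|+|\psi'(y)|\le Ce^{-c(y-a)^2},\tag{7}$$

and proves the second claim.

For the third claim we may assume that $\beta$ is small. Let $|\lambda|\le\gamma/(20\beta)$ and $\tilde u_t=u_t/(1+\lambda u_t)$. Then $|\tilde u_t|\le2\beta$ and $\sum_t\tilde u_t^2\le v-\gamma/2$.

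The function $y(\lambda)=v\lambda+\sum_t\tilde u_t$ has $y(0)=a$ and derivative $v-\sum_t\tilde u_t^2\ge\gamma/2$. Its range therefore covers $|y-a|\le\gamma^2/(40\beta)$.

At $y=y(\lambda)$, formula (6) is a positive multiple of $\int\varrho(\omega)\cos\vartheta(\omega)\,d\omega$, where

$$\varrho(\omega)=e^{-v\omega^2/2}\prod_t(1+\tilde u_t^2\omega^2)^{1/2},\qquad\vartheta(\omega)=\sum_t\big(\arctan(\tilde u_t\omega)-\tilde u_t\omega\big).$$

We have $e^{-v\omega^2/2}\le\varrho\le e^{-\gamma\omega^2/4}$ and $|\vartheta|\le2\beta|\omega|^3$. Since $\cos\vartheta\ge1-|\vartheta|$, the integral is at least $\sqrt{2\pi/v}-C\beta>0$. Thus $\psi>0$ on the interval above. Integrating (7) outside it finishes the proof. ∎

### C.2 Approximation in Total Variation

**Lemma 2.** The law of $\Pi G^0$ is within $Ce^{-c_1\sqrt n}$ of $\mathcal N(h,v\Pi)$ in total variation, for some $c_1>0$ depending only on $k$.

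*Proof.* Call pull $t$ *bad* if $|u_t|>n^{-1/4}$, or if the sum of the $u_{t'}^2$ in its slot over $t'\le t$ exceeds $1+5\gamma$. Let $\mathcal E$ be the event that no pull with $T_t\le1$ is bad.

*Step 1: $\mathbb P(\mathcal E^c)\le Ce^{-c\sqrt n}$.* Since $\sqrt n|u_t|\le3+|\eta_t|$, a union bound handles the first kind of bad pull.

For the second kind, fix a slot $j$. Put $Y_t=\sqrt n\,u_t$ and $\xi_t=\nu_t+\eta_t$. When $J_t=j$, we have $m_{t,j}-\mu_j=\xi_t-Y_t$. Clipping does not increase the distance to $\mu_j$, and $2Y(\xi-Y)\le\xi^2-Y^2$. Therefore

$$(m_{t+1,j}-\mu_j)^2\le(m_{t,j}-\mu_j)^2+\gamma(\xi_t^2-Y_t^2)+\gamma^2Y_t^2.$$

Summing over the slot gives $(1-\gamma)\sum Y_t^2\le\sum\xi_t^2+1/\gamma$.

The variables $\mathbf 1\{J_t=j\}\xi_t^2$ are conditionally sub-exponential, with conditional mean at most $1/k$. Apply a Poisson tail bound and Bernstein's inequality for martingales. With probability $1-Ce^{-cn}$, there are at most $(1+\gamma)kn$ pulls and the slot has $\sum\xi_t^2\le(1+2\gamma)n$. In that case the slot has

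$$\sum u_t^2\le\frac{1+3\gamma}{1-\gamma}\le1+5\gamma.$$

*Step 2: an exact identity.* Let $T_*$ be the smaller of $1$ and the clock time of the first bad pull. For $\omega\in\mathbb R^k$, put $\ell(s)=\sqrt n\,\omega^\top(\mu-m(s))$ and

$$M_\omega(s)=\exp\Big(-\mathrm i\int_0^s\ell\Big)\prod_{t\ge1:\,T_t\le s}(1+\mathrm i\,\omega_{J_t}u_t).$$

The process $P(s)=\mathbf 1\{s\le T_*\}M_\omega(s-)$ is determined by what happens strictly before $s$, and it is bounded by $e^{\|\omega\|^2}$. Moreover,

$$M_\omega(T_*)-1=\mathrm i\sum_{t\ge1}P(T_t)\,\omega_{J_t}u_t-\mathrm i\int_0^1P(s)\ell(s)\,ds.$$

Suppose $\omega\perp\mathbf 1$. Given the clock and the earlier pulls, $\omega_{J_t}u_t$ has mean

$$\frac1{k\sqrt n}\sum_j\omega_j(\mu_j+\nu_t-m_{t,j})=\frac{\ell(T_t)}{kn},$$

because the baseline cancels. The compensation formula for a Poisson process of rate $kn$ gives

$$\mathbb E\sum_{t\ge1}P(T_t)\ell(T_t)=kn\,\mathbb E\int_0^1P\ell .$$

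Hence $\mathbb EM_\omega(T_*)=1$ for all $\omega\perp\mathbf 1$.

*Step 3: comparison of kernels.* Define a random function $\kappa$ on $\mathbb R^k$ by

$$\int e^{\mathrm i\omega^\top y}\kappa(y)\,dy=e^{\mathrm i\sqrt n\,\omega^\top\mu-v\|\omega\|^2/2}M_\omega(T_*).$$

It is a translate of a product of $k$ kernels satisfying Lemma 1, with at most one extra factor $1-u_t\partial$ from the bad pull. Therefore

$$\mathbb E\|\kappa\|_1^2\le C\Big(1+\mathbb E\sum_{T_t\le1}u_t^2\Big)\le C.$$

By Fubini and Step 2, the image of the signed measure $\mathbb E\kappa(y)\,dy$ under $\Pi$ has the characteristic function of $\mathcal N(h,v\Pi)$. So it equals that law.

On $\mathcal E$, the unknown $\mu$ cancels, and $\kappa(y)=\prod_j\psi_j(y_j-\sqrt n\,\bar m_j)$. Lemma 1 with $\beta=n^{-1/4}$ puts this within $Ce^{-c\sqrt n}$ in $L^1$ of the conditional density of $G^0$. On $\mathcal E^c$, the distance is at most $1+\|\kappa\|_1$. Step 1 and Cauchy–Schwarz complete the proof. ∎

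### C.3 From Total Variation to Domination

Let $\mathcal B_w$ be the event $\max_j|q_j-n|\le w\sqrt n$.

**Lemma 3.** For $0\le w\le\gamma\sqrt n$, $x\ge0$, and any unit vector $\mathbf e\perp\mathbf 1$,

$$\mathbb P\big(\mathcal B_w,\ \mathbf e^\top(U-h)\ge x+2\sqrt k\,w\big)\le e^{-x^2/(2(1+\gamma))}.$$

*Proof.* Fix $\lambda\perp\mathbf 1$. For $s\in[-1,1]$, put $f_j(s)=\cosh(\lambda_jR)+s\sinh(\lambda_jR)$. Let $\bar s$ maximize $\sum_j\log f_j$, and put $\bar\nu=R\bar s$. We use three facts:

- First-order optimality gives $k^{-1}\sum_jf_j(s)/f_j(\bar s)\le1$ for all $s\in[-1,1]$.
- Convexity gives $e^{\lambda_j\nu_t}\le f_j(\nu_t/R)$.
- Hoeffding's lemma gives $f_j(\bar s)\le e^{\lambda_j\bar\nu+\lambda_j^2R^2/2}$.

Together with the noise assumption and $R^2+\alpha^2=1$, they show that

$$\exp\big(\lambda_{J_t}(r_t-\mu_{J_t}-\bar\nu)-\lambda_{J_t}^2/2\big)$$

has conditional mean at most $1$. The product of these terms over the block thus has mean at most $1$. On $\mathcal B_w$, the logarithm of the product is at least

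$$\sqrt n\,\lambda^\top(U-h)-2w\sqrt n\,\|\lambda\|_1-(1+\gamma)n\|\lambda\|_2^2/2.$$

Take $\lambda=x\mathbf e/((1+\gamma)\sqrt n)$ and apply Markov's inequality. ∎

We now finish the proof of Proposition 2. Put $x_0=\sqrt{c_1}\,n^{1/4}$, and choose $c_0$ so that $W=\gamma x_0/(3\sqrt k)$. On $\mathbf 1^\perp$, let $\varphi$ be the density of $\mathcal N(h,(1+7\gamma)\Pi)$. Let $\pi$ be the sub-probability density of $G$ on the event of acceptance. Fix a point $y$ and write $x=\|y-h\|_2$.

*Case $x\le x_0$.* Step 4 of the algorithm convolves with a density bounded by $C$. Lemma 2 therefore gives $\pi(y)\le\varphi(y)+Ce^{-c_1\sqrt n}$. Since $\varphi(y)\ge ce^{-c_1\sqrt n/2}$, we get $\pi(y)\le(1+Ce^{-c\sqrt n})\varphi(y)$.

*Case $x>x_0$.* Given the data, $G$ has density at most $C$. Accepting $y$ requires $\mathcal B_W$ and $\mathbf e^\top(U-h)\ge x-W$, where $\mathbf e=(y-h)/x$. By Lemma 3,

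$$\pi(y)\le C\exp\Big(-\frac{(1-\gamma)^2x^2}{2(1+\gamma)}\Big)\le Ce^{-(1-3\gamma)x^2/2}.$$

For $\gamma\le1/10$ we have $1-3\gamma>1/(1+7\gamma)$. Hence $\pi(y)\le\varphi(y)$ for large $n$.

*Rejection.* Let $w=W/(8k)$. Each of the following events fails with probability at most $Ce^{-c\sqrt n}$:

- $\mathcal B_w$, by Poisson tail bounds;
- $\|G-h\|_2\le W/2$, by Lemma 2;
- $\|U-h\|_2\le W/2$, by the first item and Lemma 3 with $x=W/(4\sqrt k)$, applied to both signs of an orthonormal basis of $\mathbf 1^\perp$.

Together they imply acceptance.

Thus, for some $\rho\le Ce^{-c\sqrt n}$ and conditionally on its past, each pass has $\pi\le(1+\rho)\varphi$ and rejects with probability at most $\rho$. Summing over passes, the output density is at most $\frac{1+\rho}{1-\rho}\varphi$. The expected number of pulls is at most $kn/(1-\rho)$. Decreasing $c$ and increasing $n_0$ gives the statement. ∎

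## D Proof of Proposition 3

**Exactness.** Condition on the random seed of $\mathsf A$ and on all withdrawals so far. These determine $S$ and every decision to buy. We show by induction that $b$ has conditional law $\mathcal N(S\theta,S)$.

Buying an ideal block preserves this property. In a withdrawal, $(y_D,b)$ is jointly Gaussian, with

$$\mathbb Ey_D=D\theta,\qquad\operatorname{Cov}(y_D)=\operatorname{Cov}(y_D,b)=D.$$

So $y_D\sim\mathcal N(D\theta,D)$ is independent of $b-y_D\sim\mathcal N((S-D)\theta,S-D)$. This completes the induction. Summing the pieces gives the required answer.

**The initial design.** We use $\det(I+M)\ge1+\operatorname{tr}M$ for $M\succeq0$, and $\det(I-M)\ge1-\operatorname{tr}M$ if also $\operatorname{tr}M\le1$.

Let $\bar S=\sum_{\ell\le2d}A_{I_\ell}$. It is nonsingular, because the tuples $(i,1,\dots,1)$ give positive multiples of $(x_i-x_1)(x_i-x_1)^\top$. Some $\ell$ has $\operatorname{tr}(\bar S^{-1}A_{I_\ell})\le1/2$. Replacing that tuple by any $I$ multiplies the determinant by at least $\frac12(1+\operatorname{tr}(\bar S^{-1}A_I))$. By maximality, the initial reservoir $S_0=n_1\bar S$ satisfies

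$$n_1\operatorname{tr}(S_0^{-1}A_I)\le1\quad\text{for all }I.\tag{8}$$

**The potential.** Put $\Phi=\log(\det S/\det S_0)$. Just before a withdrawal, $\operatorname{tr}(S^{-1}S_0)\le2d\gamma$. Just after it, this trace is at most $2d\gamma/(1-\gamma)\le d$, so $\Phi\ge0$ by the AM–GM inequality. Purchases increase $\Phi$. Hence $\Phi\ge0$ at all times.

Let $n$ be the next block size at a given step. A purchase increases $\Phi$ by at least $\log(1+\gamma)$. A withdrawal of weight $w$ decreases it by at most

$$-\log(1-\gamma w/n)\le\frac{\gamma w}{(1-\gamma)n}.$$

Suppose $\Lambda$ blocks have been bought, and put $B=\sum_{2d<\ell\le\Lambda}n_\ell$. Multiply each increment of $\Phi$ by its $n$ and sum by parts. Since $n$ is nondecreasing and $\Phi\ge0$,

$$B\log(1+\gamma)-\frac\gamma{1-\gamma}\sum w\le n_{\Lambda+1}\Phi,\tag{9}$$

where the sum is over the withdrawals so far.

Write $x=B/(dn_1)$. By (8) and AM–GM, $\Phi\le d\log(1+x)$. Also $\Lambda+1\le d(3+x)$, so $n_{\Lambda+1}\le9n_1\log^2(3+x)$. The right side of (9) is therefore at most

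$$9dn_1\log^3(3+x)\le\gamma^2B+C_\gamma dn_1.$$

It follows that $B\le(1+O(\gamma))\sum w+C_\gamma dn_1$. In particular, every refill terminates.

By (2), $\sum w\le(1+7\gamma)\sigma^2N/(k-1)$. Add the initial cost $2dn_1$ and multiply by $k$. ∎

## E Proofs of Theorem 1 and Corollary 1

**Theorem 1.** We first create some slack in the error probability. With probability $1-4\gamma$, let $\mathsf A'$ run $\mathsf A$ once. Otherwise, let it run $\mathsf A$ three times and return a most frequent answer. Since $\delta\le1/4$, its error probability is at most

$$(1-4\gamma)\delta+12\gamma\delta^2\le(1-\gamma)\delta.$$

Its expected cost is $(1+8\gamma)\mathbb E_\theta N$.

Run `Sim`$(\mathsf A')$. Its decisions are functions of the block outputs and of independent randomness. By Proposition 2 and (3), for each $\ell$, the joint law of that randomness and the first $\ell$ outputs is at most $e^\gamma$ times its law with ideal blocks.

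Let $\Lambda$ be the total number of blocks. Splitting according to $\Lambda$ and using Proposition 3, the error probability is at most $e^\gamma(1-\gamma)\delta\le\delta$. The same comparison gives almost sure stopping. It also gives

$$\mathbb E\tau\le\sum_\ell\mathbb P(\Lambda\ge\ell)(1+\gamma)kn_\ell\le e^{2\gamma}\,\mathbb E_{\rm ideal}\Big[k\sum_{\ell\le\Lambda}n_\ell\Big].$$

Apply Proposition 3, and take $\gamma$ to be a small multiple of $\varepsilon$. ∎

**Corollary 1.** The request $((e_1+e_i)/2,\,4)$ has $m\Sigma_p=(x_i-x_1)(x_i-x_1)^\top$. Its answer is $x_i-x_1$ times a draw from $\mathcal N((x_i-x_1)^\top\theta,1)$. So one linear pull costs $4$ in the design model. If $x_i=x_1$, the pull is pure noise and can be generated for free. Theorem 1 with $\sigma^2=2$ gives the second inequality.

For the first, take $\nu_t\equiv-x_1^\top\theta$ and standard Gaussian noise. This environment belongs to Kim's setting and is exactly the shifted linear bandit. ∎

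## F Proof of Theorem 2

### F.1 Elimination

Fix a risk $\rho\le1/2$ and start with $\mathcal A_1=\mathcal Z$. Phase $\ell$ uses a design $p$ attaining

$$V_\ell=\min_p\max_{z,z'\in\mathcal A_\ell}\|z-z'\|^2_{\Sigma_p^{-1}}.$$

It estimates every contrast $(z'-z)^\top\theta$ in $\mathcal A_\ell$ within $t_\ell=\gamma2^{-\ell}$, with total failure probability at most $\rho/(\ell(\ell+1))$. Two ways of doing this are given below.

Let $\hat\Delta_z$ be the largest estimate over $z'\in\mathcal A_\ell$, where the estimate for $z'=z$ is zero. If $\hat\Delta_z>2^{-\ell}$, remove $z$ and record $\hat\Delta_z$. Stop when at most one target remains.

With probability at least $1-\rho$, all estimates are accurate. On that event:

- $z^\star$ is never removed;
- every recorded value satisfies $|\hat\Delta_z-\Delta_z|\le t_\ell\le\gamma\hat\Delta_z$;
- every survivor of phase $\ell$ has $\Delta_z\le(1+\gamma)2^{-\ell}$.

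So the procedure ends with $z^\star$. If $\max_z\Delta_z\le2$, all gaps in $\mathcal A_\ell$ are at most $4\cdot2^{-\ell}$. There are then at most $L$ phases, and the triangle inequality through $z^\star$ gives

$$V_\ell/t_\ell^2\le64\,\tau_{\rm cov}/\gamma^2.\tag{10}$$

Put $\lambda_\ell=\log(H^2\ell(\ell+1)/\rho)$.

*In the Gaussian design model*, request $m=1+2V_\ell\lambda_\ell/t_\ell^2$ and use $\hat\theta=(m\Sigma_p)^+y$, where $y$ is the answer. Gaussian tails give the required accuracy. On the accurate event, (10) and $\tau_{\rm cov}\ge1$ bound the cost by $C_\gamma\tau_{\rm cov}L\log(HL/\rho)$.

*In the semiparametric model*, draw $a_t\sim p$. For a contrast $v$, consider

$$v^\top\Sigma_p^+(x_{a_t}-\bar x_p)\,r_t.$$

Its conditional mean is $v^\top\theta$. Its conditional second moment is at most $4\sigma^2V_\ell$, because $(1+R)^2+\alpha^2\le4\sigma^2$. By Chebyshev's inequality, an average of $\lceil16\sigma^2V_\ell/t_\ell^2\rceil$ consecutive terms is inaccurate with conditional probability at most $1/4$. By Azuma's inequality, the median of $2\lceil4\lambda_\ell\rceil+1$ such averages is inaccurate with probability at most $e^{-\lambda_\ell}$.

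All contrasts use the same pulls. On the accurate event, the total number of pulls is at most

$$C_\gamma\sigma^2\tau_{\rm cov}L\log(HL/\rho).\tag{11}$$

### F.2 A Gaussian Algorithm with the Sharp Constant

For $j=0,1,\dots$, *attempt $j$* first runs Gaussian elimination with $\rho=\gamma^2/8$. The empirical best target always survives a phase, so if elimination ends it leaves one candidate $\hat z$. Put

$$\hat\tau=\min_p\max_{z\ne\hat z}\frac{\|\hat z-z\|^2_{\Sigma_p^{-1}}}{\hat\Delta_z^2},\qquad u=\sqrt{2\log(2^{j+1}/\delta)},\qquad u'=\sqrt{2\log(H/\rho)}.$$

The attempt requests the minimizing design with $m=1+\hat\tau(u+u')^2/(1-\gamma)^2$, and forms a fresh estimate $\hat\theta$. It accepts $\hat z$ if

$$(\hat z-z)^\top\hat\theta\ge u\,\hat\Delta_z\sqrt{\hat\tau/m}\quad\text{for all }z\ne\hat z.$$

The left side has standard deviation at most $\hat\Delta_z\sqrt{\hat\tau/m}$. If $\hat z\ne z^\star$, the comparison with $z^\star$ therefore passes with probability at most $\delta2^{-j-1}$. The probability that any attempt accepts a wrong target is at most $\delta$.

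If elimination was accurate, then $\hat\tau\le(1+\gamma)^2\tau_{\rm cov}$ and $\Delta_z\ge(u+u')\hat\Delta_z\sqrt{\hat\tau/m}$. Verification then fails with probability at most $\rho$. Now use $(u+u')^2\le(1+\gamma)u^2+(1+1/\gamma)u'^2$. With probability at least $1-\gamma^2/4$, attempt $j$ accepts at cost at most $(j+1)\bar N$, where

$$\bar N=(2+O(\gamma))\tau_{\rm cov}\log(1/\delta)+C_\gamma\tau_{\rm cov}L\log(HL).$$

Run the attempts on independent answers, with shares $\pi_0=1-\gamma$ and $\pi_j=\gamma2^{-j}$ for $j\ge1$. Stamp each request with its attempt's cumulative cost, including that request, divided by $\pi_j$. Always execute the pending request with the smallest stamp, and stop at the first acceptance.

Every request costs at least $1$, so only finitely many stamps lie below any given value. The total cost through stamp $s$ is at most $\sum_j\pi_js=s$. Almost surely some attempt accepts, so the algorithm is $\delta$-correct. Considering the first attempt that accepts within its cost bound gives

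$$\mathbb EN\le\frac{\bar N}{1-\gamma}+\sum_{j\ge1}\Big(\frac{\gamma^2}4\Big)^j\frac{2^j(j+1)\bar N}{\gamma}\le(1+O(\gamma))\bar N.\tag{12}$$

### F.3 Bounding Sample Complexity

We interleave two procedures. The first is given by Theorem 1, with accuracy $\gamma$, applied to the algorithm of Section F.2 at confidence $\delta/2$. The second is semiparametric elimination with $\rho=\delta/2$, which returns an arbitrary target if none remains. The second receives every $k$-th round, and the first receives the rest. We stop when either stops.

Both analyses condition on the entire history before each pull, so interleaving preserves them. The total error probability is at most $\delta$. If $\tau_1$ and $\tau_2$ are the numbers of pulls the two procedures need, then

$$\tau\le\min\{\tau_1/(1-\gamma),\ k\tau_2\}.$$

Take $\gamma$ to be a small multiple of $\varepsilon$. Part (i) follows from Theorem 1 and (12). Part (ii) follows from (11) and (1). ∎
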